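# Variable Selection by Automatic Relevance Determination with Dependent Inputs: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which inputs are selected by automatic relevance determination (ARD) in Gaussian process regression. We treat the Gaussian kernel whose lengthscales, amplitude and noise level are all fitted by marginal likelihood, and we allow dependent inputs. Let $s$ be the number of inputs in which the regression function is not a polynomial. We prove two results for regression functions of smoothness above $s/2$. (1) If the input density also has smoothness above $s/2$, then ARD asymptotically keeps exactly these $s$ inputs, and every other inverse lengthscale vanishes at a polynomial rate. (2) The threshold is exact. There is a nearly uniform density of smoothness $s/2$ for which, along a sequence of sample sizes, the inverse lengthscale of an irrelevant input diverges and those of all relevant inputs tend to zero. The proofs use the power series structure of the kernel to reduce marginal likelihood maximization to a penalized least squares problem.

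## 1 Introduction

A common way to select variables in Gaussian process regression is to give each input its own lengthscale, maximize the marginal likelihood, and discard the inputs whose lengthscales are long. This is automatic relevance determination [10, 12, 16]. Its usual justification is that an irrelevant input raises the complexity term of the likelihood without improving the fit. That argument has a gap when the inputs are dependent, as they usually are in observational data. At a finite sample size, part of the regression function is too expensive to fit, and an irrelevant input may be a cheap proxy for that part. Whether ARD consistently selects variables in this situation has, to our knowledge, been open.

In this paper, we answer the question in fixed dimension. The answer depends on the smoothness of the input density. Above a threshold, ARD removes every irrelevant input, with no irrepresentable condition or other bound on the correlations. It also removes relevant inputs on which the response depends polynomially, and it keeps all the rest. At the threshold, it can rank an irrelevant input above every relevant one. The lengthscales and the amplitude are unconstrained, and the regression function need not belong to the reproducing kernel Hilbert space (RKHS).

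Section 2 gives the model. Section 3 describes the selection rule and the properties of the kernel that we use. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

### 1.1 Related Work

Cai [5] surveys ARD and distinguishes the guarantees known for hierarchical priors from the open theory of plain ARD. The closest consistency theorem is due to Jiang and Tokdar [8]. They use a prior with discrete inclusion indicators, and they allow the dimension to grow. They assume independent Gaussian inputs, a known noise level, smoothness above half the number of relevant inputs, and a Fourier lower bound that prevents the regression function from being too smooth. The contraction results of [4, 6, 24] and the empirical Bayes theory of [18] concern estimation error.

Piironen and Vehtari [14] and Paananen et al. [13] observed experimentally that ARD favors nonlinear inputs over linear ones. Theorem 1 gives an exact asymptotic form of this observation. The link between long lengthscales and polynomials is the flat limit [3]. Lengthscale estimates for deterministic responses are studied in [9, 15].

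Input scalings have also been learned by other criteria. Matsui et al. [11] prove selection consistency for an $\ell_1$-penalized rescaling of a pilot estimator when the target lies in the RKHS of a power series kernel. Ruan, Liu and Jordan [19] analyze the population kernel ridge objective when the irrelevant inputs are independent of the relevant ones.

Our proofs use analytic continuation as in [24], the Hellinger affinity argument of [2], and the norm comparison of [7]. The counterexample combines two known devices. Gaps in the spectrum of the target are used against empirical Bayes methods in [21]. Matching oscillations in two components of a model appear in the lower bounds of [17].

## 2 Problem Setup

### 2.1 Regression model

Let $\mathcal Z=[-1,1]^d$ with $d$ fixed. We observe
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are i.i.d. with density $p$ on $\mathcal Z$, and the $\varepsilon_i$ are independent $N(0,1)$ variables, independent of the inputs. The unit variance is a choice of scale and is not given to the estimator. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(p)$, $\|\cdot\|_n$ for the empirical norm, and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal Z$. Put
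$$L=\log n,\qquad \mathrm{RSS}(f)=\sum_i(y_i-f(x_i))^2,\qquad \mathcal E(f)=n\|f-f^*\|^2 .$$

Let $S$ be the set of coordinates on which $f^*$ depends. We call $f^*$ *polynomial in coordinate $j$* if its restrictions to the lines parallel to the $j$-th axis are polynomials of bounded degree. Define
$$A=\{j: f^*\text{ is not polynomial in coordinate }j\}\subset S,\qquad s=|A|.$$
Let $\ell$ be the largest degree of $f^*$ in a coordinate outside $A$, with $\ell=0$ when $A=S$. We split $x=(u,z)$, where $u$ collects the coordinates in $A$.

The Hölder–Zygmund class $C^\gamma$ consists of the continuous functions whose differences of order $\lfloor\gamma\rfloor+1$ and step $h$ are $O(|h|^\gamma)$. For non-integer $\gamma$ it is the usual Hölder class.

Positive constants $c,C$ depend only on $d$ and $\ell$, and may change from line to line. Constants hidden in $\lesssim$ and $O(\cdot)$ may also depend on $f^*$, $p$ and the smoothness exponents. Throughout, $n$ is large, and "with high probability" means with probability tending to one.

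### 2.2 Gaussian process estimator

For inverse lengthscales $\xi\in[0,\infty)^d$, let $k_\xi(x,x')=\exp(-|\xi\circ(x-x')|^2/2)$, where $\circ$ is the coordinatewise product. Denote its Gram matrix by $K_\xi$ and its RKHS on $\mathbb R^d$ by $(\mathcal H_\xi,\|\cdot\|_\xi)$. For $\theta=(\sigma,\tau,\xi)$, put $\Sigma_\theta=\tau^2K_\xi+\sigma^2I$. Up to a constant, twice the negative log marginal likelihood is
$$Q(\theta)=y^T\Sigma_\theta^{-1}y+\log\det\Sigma_\theta .$$
For $\tau>0$ we have the standard identity
$$Q(\theta)=\min_{f\in\mathcal H_\xi}\Big\{\frac{\mathrm{RSS}(f)}{\sigma^2}+\frac{\|f\|_\xi^2}{\tau^2}\Big\}+n\log\sigma^2+\log\det\Big(I+\frac{\tau^2}{\sigma^2}K_\xi\Big).\tag{1}$$
The minimizing $f$ is the posterior mean.

## 3 Variable Selection using Learned Scaling with the Gaussian Kernel

### 3.1 Marginal Likelihood with Thresholding

Algorithm 1 adds a threshold to the usual fit.

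> **Algorithm 1.** ARD with thresholding.
>
> **Input:** The sample and an exponent $\epsilon>0$.
>
> **Step 1:** Over $\sigma\in[1/n,n]$, $\tau\ge0$ and $\xi\in[0,\infty)^d$, find $\hat\theta=(\hat\sigma,\hat\tau,\hat\xi)$ with $Q(\hat\theta)\le\inf Q+1$.
>
> **Step 2:** Put $T=\log\{n(1+\hat\tau^2)\}$.
>
> **Output:** The posterior mean $\hat f$ at $\hat\theta$, and $\hat S=\{j:\hat\xi_j>e^{-\epsilon T}\}$.

The tolerance in Step 1 avoids the question of whether the infimum is attained. Our conclusions hold simultaneously for all such $\hat\theta$. The threshold involves $\hat\tau$ because a large amplitude can compensate for a long lengthscale. Note that $T\ge L$.

### 3.2 Power Series Structure and Effective Degree

The Gaussian kernel is a weighted version of the exponential kernel, which is a power series kernel [20, 25]. As in [11], scaling the inputs multiplies the coefficient of $x^\alpha$ by $\xi^\alpha$. For positive $\xi$ this gives
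$$\Big\|e^{-|\xi\circ x|^2/2}\sum_\alpha c_\alpha x^\alpha\Big\|_\xi^2=\sum_\alpha\frac{\alpha!\,c_\alpha^2}{\xi^{2\alpha}}.\tag{2}$$
In terms of the Fourier transform $\mathcal F$,
$$\|f\|_\xi^2=(2\pi)^{-3d/2}\prod_j\xi_j\int|\mathcal Ff(\omega)|^2\exp\Big(\sum_j\frac{\omega_j^2}{2\xi_j^2}\Big)d\omega.\tag{3}$$
We use three further facts. The first follows from (3), and the others are general properties of reproducing kernels [1].

- **Inclusion.** If $0<\xi\le\xi'$ coordinatewise, then $\|f\|_{\xi'}^2\le\|f\|_\xi^2\prod_j\xi_j'/\xi_j$.
- **Restriction.** Fixing some arguments of $f$ does not increase its norm. In particular, $\|f\|_\infty\le\|f\|_\xi$.
- **Products.** If $\xi_j''=(\xi_j^2+\xi_j'^2)^{1/2}$, then $\|fg\|_{\xi''}\le\|f\|_\xi\|g\|_{\xi'}$.

For $t\ge1$, define the *effective degree* $m$ and two measures of size by
$$m(\eta,t)=\frac{t}{\operatorname{arsinh}(\sqrt t/\eta)},\qquad N(\xi,t)=\prod_j\{1+m(\xi_j,t)\},\qquad V(\xi)=\prod_j(1+\xi_j),$$
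with $m(0,t)=0$. The inverse relation is
$$\eta=\sqrt t/\sinh(t/m).\tag{4}$$
By concavity of $\operatorname{arsinh}$, the function $m$ is nondecreasing in each argument, and multiplying either argument by $a\ge1$ multiplies $m$ by at most $a$. Also $m(\eta,t)\ge\eta$ and $V(\xi)\le N(\xi,t)\le(3t)^dV(\xi)$.

Appendix B shows that, at precision $e^{-t}$, the space $\mathcal H_\xi$ has about $N(\xi,t)$ dimensions. For the fitted model we write $\hat m_j=m(\hat\xi_j,T)$ and $N=N(\hat\xi,T)$.

## 4 Theoretical Results: The Threshold for Selection Consistency

**Assumption 1.** The density $p$ is bounded above and away from zero on $\mathcal Z$. The function $f^*$ is not identically zero and belongs to $C^\beta$ for some $\beta>s/2$.

**Assumption 2.** For some $\gamma>s/2$, the conditional density $p(z\mid u)$, as a function of $u$, is bounded in $C^\gamma$ uniformly in $z$.

Under Assumption 1, Assumption 2 holds whenever $p\in C^\gamma$ for some $\gamma>s/2$. It also holds whenever $u$ and $z$ are independent. It is void if $s=0$.

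**Theorem 1.** *There is $\epsilon_0>0$, depending only on $d$ and $\ell$, with the following property. Under Assumptions 1 and 2, for each fixed $\epsilon\in(0,\epsilon_0]$, with high probability*

*(i) $\hat\xi_j>e^{-\epsilon T}$ for all $j\in A$;*

*(ii) $\hat\xi_j\le e^{-\epsilon_0T}\le n^{-\epsilon_0}$ for all $j\notin A$.*

*Hence $\Pr(\hat S=A)\to1$. In particular, Algorithm 1 consistently recovers $S$ if and only if $f^*$ is not polynomial in any relevant coordinate.*

The inequality $\gamma>s/2$ cannot be relaxed, even to equality.

**Theorem 2.** *Let $s\ge1$, $d=s+1$ and $\beta>s/2$. There exist $f^*\in C^\beta$ with $S=A=\{1,\dots,s\}$, a density $p\in C^{s/2}$, and sample sizes $n_i\to\infty$ such that, with high probability along $n=n_i$,*
$$\hat\xi_d\ge\log n\qquad\text{and}\qquad\max_{j\le s}\hat\xi_j\le\exp(-\sqrt{\log n}).$$
*The density has a uniform $u$-marginal and can be taken arbitrarily close to the uniform density in supremum norm.*

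In this example the ranking itself is wrong, so no choice of threshold repairs it.

Both theorems follow from the next lemma, which needs no smoothness of $p$. Lowering $\beta$ slightly, we assume that it is not an integer. Fix $\delta>0$ with $s/(2\beta+s)<1/2-5\delta$, and put $b=n^{1/2-5\delta}$. Call $g$ *$(\xi',T')$-representable* if $\|g\|_\infty\le n^2$ and there is $\tilde g\in\mathcal H_{\xi'}$ with
$$\|\tilde g\|_{\xi'}\le e^{T'},\qquad\|g-\tilde g\|_\infty\le n^{-6}.$$

**Lemma 1.** *Under Assumption 1, the following hold with high probability.*

*(a) $TN\lesssim b$, $\ \mathcal E(\hat f)\lesssim b$, $\ \|\hat f\|_{\hat\xi}\le e^T$ and $\|\hat f\|_\infty\le\sqrt n$.*

*(b) For all $T'\ge L$, all $\xi'$ with $N(\xi',T')\le n^{1/2-2\delta}$, and all $(\xi',T')$-representable $g$,*
$$\mathcal E(\hat f)+cTN\le\mathcal E(g)+\frac n2\|\hat f-g\|^2+CT'N(\xi',T').\tag{5}$$

Inequality (5) says that ARD pays about $T$ per dimension, which suggests where the threshold comes from. A component of $f^*$ at frequency $M$ can be left unfitted while its size is below $(TM^s/n)^{1/2}$. Through the dependence among the inputs, a fraction $M^{-\gamma}$ of it can be seen by a function of $z$. These contributions add over dyadic $M$, and $\sum_MM^{s/2-\gamma}$ converges exactly when $\gamma>s/2$. The same series appears in Bernstein's theorem on absolutely convergent Fourier series.

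The failures above concern the lengthscales and not the fitted function. By Lemma 1(a), $\|\hat f-f^*\|=o_P(n^{-1/4})$. Thus $S$ is recovered under Assumption 1 alone by keeping $j$ when the $L_2(\mathcal Z)$ distance between $\hat f$ and its average over coordinate $j$ exceeds $n^{-1/4}$. This supports the advice in [13] to read relevance from the posterior predictions.

## 5 Concluding Remarks

When all hyperparameters are learned and the input density is smooth enough, ARD selects the inputs on which the response depends non-polynomially. This guarantee holds for all input densities of smoothness $\gamma$ exactly when $\gamma>s/2$.

The results concern nearly global optima, fixed dimension and Gaussian noise. We have not computed $\epsilon_0$, and we do not determine how polynomial inputs are ranked against irrelevant ones. Local optima, growing dimension and Matérn kernels are left for future work.

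## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[2] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.

[3] S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074.

[4] A. Bhattacharya, D. Pati and D. Dunson. Anisotropic function estimation using multi-bandwidth Gaussian processes. *Ann. Statist.* 42, 2014.

[5] J. Cai. Sparsity by default: the theory and practice of ARD in Gaussian process regression for variable selection. arXiv:2609.33550.

[6] I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737.

[7] A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

[8] S. Jiang and S. Tokdar. Variable selection consistency of Gaussian process regression. *Ann. Statist.* 49, 2021.

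[9] T. Karvonen and C. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *J. Mach. Learn. Res.* 24, 2023.

[10] D. MacKay. Bayesian nonlinear modeling for the prediction competition. *ASHRAE Trans.* 100, 1994.

[11] K. Matsui, W. Kumagai, K. Kanamori, M. Nishikimi and T. Kanamori. Variable selection for nonparametric learning with power series kernels. arXiv:1806.00569.

[12] R. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.

[13] T. Paananen, J. Piironen, M. Andersen and A. Vehtari. Variable selection for Gaussian processes via sensitivity analysis of the posterior predictive distribution. *AISTATS*, 2019.

[14] J. Piironen and A. Vehtari. Projection predictive model selection for Gaussian processes. *IEEE MLSP*, 2016.

[15] S. Pramanick and T. Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

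[16] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning.* MIT Press, 2006.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.

[18] J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* 45, 2017.

[19] F. Ruan, K. Liu and M. Jordan. A compositional kernel model for feature learning. arXiv:2509.14158.

[20] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

[21] B. Szabó, A. van der Vaart and H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 2015.

[22] G. Szegő. *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

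[24] A. van der Vaart and H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37, 2009.

[25] B. Zwicknagl. Power series kernels. *Constr. Approx.* 29, 2009.

## Appendix A. Sampling Inequalities for Polynomials

Let $\mathcal P_a$ be the space of polynomials of degree less than $a_j$ in coordinate $j$. Let $\mathcal W$ be the family of spaces $\mathcal P_a+\mathcal P_{a'}$, where all $a_j,a_j'$ are powers of two and $\prod_ja_j,\ \prod_ja_j'\le n^{1/2-\delta}$. Then $|\mathcal W|\lesssim L^{2d}$.

The orthonormal Legendre polynomial of degree $i$ has squared supremum $i+1/2$. By Cauchy–Schwarz,
$$\|v\|_\infty\lesssim D\|v\|\qquad(v\in W\in\mathcal W,\ D=\dim W).\tag{6}$$

**Lemma 2.** *With high probability, for all $W\in\mathcal W$ and $v\in W$,*
$$\big|\|v\|_n^2-\|v\|^2\big|\le\frac{DL}{\sqrt n}\|v\|^2,\qquad\Big|\sum_i\varepsilon_iv(x_i)\Big|\le\sqrt{n(2D+3L)}\,\|v\|_n.\tag{7}$$
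*Moreover, for all $f,g\in W$ with $\|f-f^*\|\le n^{-1/4}$,*
$$\big|\mathrm{RSS}(g)-\mathrm{RSS}(f)-\mathcal E(g)+\mathcal E(f)\big|\le\frac n2\|f-g\|^2+C(D+L).\tag{8}$$

*Proof.* Let $e_1,\dots,e_D$ be an $L_2(p)$-orthonormal basis of $W$. By (6), $\sum_ae_a^2\lesssim D^2$.

We use the matrix Chernoff inequality [23]. Consider $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $R$. Their average differs from $I$ by more than $t\in(0,1)$ with probability at most $2De^{-nt^2/(3R)}$. With $t=DL/\sqrt n$ and a union bound, this gives the first inequality in (7). The second follows by projecting the noise vector on the evaluations of $W$ and using $\Pr(\chi_D^2>2D+3L)\le1/n$.

Let $f_W$ be the $L_2(p)$ projection of $f^*$ on $W$, and let $r_W=f^*-f_W$. Each $r_We_a$ has mean zero, so
$$\mathbb E\sum_a\Big(\sum_ir_W(x_i)e_a(x_i)\Big)^2\lesssim nD^2\|r_W\|^2.$$
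By Markov's inequality and a union bound, with high probability
$$\Big|\sum_ir_W(x_i)v(x_i)\Big|\le L^{d+1}\sqrt n\,D\|r_W\|\|v\|\qquad(v\in W\in\mathcal W).$$

Now take $v=g-f$. The quantity inside the absolute value in (8) equals
$$n(\|v\|_n^2-\|v\|^2)+2n\big(\langle v,f-f_W\rangle_n-\langle v,f-f_W\rangle\big)-2\sum_i(\varepsilon_i+r_W(x_i))v(x_i).$$
Both $\|f-f_W\|$ and $\|r_W\|$ are at most $n^{-1/4}$, and $L^{d+1}Dn^{-1/4}\le\sqrt D$. The first bound in (7) is an operator norm bound, so it also controls inner products. The display is therefore at most $o(n)\|v\|^2+C\sqrt{n(D+L)}\|v\|$ in absolute value. This proves (8). ∎

## Appendix B. Some Properties of the Scaled Gaussian Kernel

In this appendix $t\ge L$ is arbitrary, and all statements are deterministic.

**Lemma 3.** *Suppose $N(\xi,t)\le n$. There is a linear map $f\mapsto f^\flat$ from $\mathcal H_\xi$ to the polynomials of degree at most $Cm(\xi_j,t)$ in coordinate $j$ such that*
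$$\|f-f^\flat\|_\infty\le e^{-7t}\|f\|_\xi .$$
*All but $CN(\xi,t)$ eigenvalues of $K_\xi$ are at most $ne^{-14t}$. For $\tau\le e^t$ and $\sigma\ge1/2$,*
$$\log\det(I+\sigma^{-2}\tau^2K_\xi)\le CtN(\xi,t).\tag{9}$$

*Proof.* Coordinates with $\xi_j=0$ can be ignored, since $f$ does not depend on them. Put $m_j=m(\xi_j,t)$. By (2) and Cauchy–Schwarz, $f$ extends to an entire function with $|f(w)|\le\|f\|_\xi\exp(|\xi\circ\operatorname{Im}w|^2)$.

By (4), the Bernstein ellipse with parameter $e^{t/m_j}$ has semi-minor axis $\sqrt t/\xi_j$. On the product of these ellipses, $|f|\le e^{dt}\|f\|_\xi$. The tensor Chebyshev coefficient of index $\alpha$ is thus at most $2^de^{dt}\exp(-t\sum_j\alpha_j/m_j)\|f\|_\xi$ in absolute value.

Obtain $f^\flat$ by discarding the terms in which some $\alpha_j>Cm_j$. The error is at most
$$2^de^{dt-Ct/2}\prod_j(1+2m_j/t)\,\|f\|_\xi .$$
The product is at most $N(\xi,t)\le e^t$, so a large $C$ gives the first claim.

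The evaluation operator $E:\mathcal H_\xi\to\mathbb R^n$ is therefore within $\sqrt ne^{-7t}$ of an operator of rank at most $CN(\xi,t)$. Since $K_\xi=EE^*$, the eigenvalue bound follows. The remaining eigenvalues are at most $n$, which gives (9). ∎

The next two lemmas use explicit univariate functions. Fix a small $\rho\in(0,1/3]$ depending only on $d$. Let $\eta>0$ and $m=m(\eta,t)$.

If $m\le\rho t$, then (4) gives $\eta^2\le m^2/t\le\rho m$. By (2), for integers $0\le a\le t$,
$$\|x^ae^{-\eta^2x^2/2}\|_\eta\le(\sqrt t/\eta)^a\le e^{at/m}.\tag{10}$$

If $m>\rho t$, then (4) gives $\eta\ge2$ and $m\le C\eta\sqrt t$. For frequencies $\nu\in\frac\pi2\mathbb Z$ with $|\nu|\le\Omega$,
$$\Big\|e^{-x^2/2}\sum_\nu c_\nu e^{i\nu x}\Big\|_\eta^2\le C\eta\,e^{\Omega^2/\eta^2}\sum_\nu|c_\nu|^2.\tag{11}$$
Indeed, Cauchy–Schwarz bounds the squared Fourier transform by $C\sum_\nu|c_\nu|^2e^{-(\omega-\nu)^2/2}$. Insert this in (3) and use $\omega^2/2\le(\omega-\nu)^2+\nu^2$.

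We also use a consequence of the Legendre expansion. The absolute coefficients of a univariate polynomial of degree $a$ sum to at most $C_*^{a+1}$ times its $L_2[-1,1]$ norm, where $C_*$ is absolute. This bound tensorizes.

**Lemma 4.** *For every $\xi$, there is a subspace $U\subset\mathcal H_\xi$ with $\dim U\ge cN(\xi,t)$ on which*
$$\|f\|_\xi^2\le V(\xi)e^{t/4}\int_{\mathcal Z}f^2 .$$

*Proof.* Inequalities between positive quadratic forms tensorize. It therefore suffices to find a univariate space of dimension at least $c(1+m)$ on which $\|f\|_\eta^2\le(1+\eta)e^{t/(4d)}\int_{-1}^1f^2$. For $\eta=0$, take the constants.

For $0<m\le\rho t$, take $e^{-\eta^2x^2/2}$ times the polynomials of degree at most $\rho m$. By (10), the ratio of the two forms is at most $e^{2\rho t}C_*^{2\rho m+2}e^{\eta^2}$.

For $m>\rho t$, take $e^{-x^2/2}$ times the real trigonometric polynomials with frequencies $\nu\in\pi\mathbb Z$, $|\nu|\le\eta\sqrt{\rho t}$. The dimension is at least $c(1+m)$. By (11) and Parseval's identity, the ratio is at most $C\eta e^{\rho t}$.

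Both bounds suffice when $\rho$ is small and $n$ is large. ∎

**Lemma 5.** *Let $\gamma>0$ be a non-integer, let $1\le r\le d$, and let $1\le M\le n$ be an integer. Put $\eta_M=\sqrt t/\sinh(t/M)$. There is a linear map $R_M$ from $C^\gamma([-1,1]^r)$ to $\mathcal H_{\eta_M\mathbf 1}$ such that*
$$\|\varphi-R_M\varphi\|_\infty\lesssim M^{-\gamma}\|\varphi\|_{C^\gamma},\qquad\|R_M\varphi\|_{\eta_M\mathbf 1}\lesssim e^{Ct}\|\varphi\|_{C^\gamma}.$$

*Proof.* By Jackson's theorem, linear integral operators approximate a $C^\gamma$ function with uniform error $O(M^{-\gamma}\|\varphi\|_{C^\gamma})$ by polynomials of coordinate degree $M$. This holds for algebraic polynomials on the cube and for trigonometric polynomials on the torus.

Suppose $M\le\rho t$. Let $P$ be the algebraic approximant, put $v_j=\eta_M^2x_j^2/2\le M/6$, and define
$$R_M\varphi=P\prod_j\Big(e^{-v_j}\sum_{a\le M}\frac{v_j^a}{a!}\Big).$$
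Each factor in the product differs from one by at most $v_j^{M+1}/(M+1)!\le2^{-M}$, which gives the error bound. The function is the Gaussian weight times a polynomial of coordinate degree at most $3M\le t$. That polynomial has supremum $O(e^{rt}\|\varphi\|_{C^\gamma})$. The coefficient bound and (10) give the norm bound.

Suppose $M>\rho t$. Extend $\varphi e^{|x|^2/2}$ by higher-order reflection and a smooth cutoff to a $C^\gamma$ function of period four. Multiply its trigonometric approximant by $e^{-|x|^2/2}$ to obtain $R_M\varphi$. The norm bound follows from the tensorized form of (11), because $M^2/\eta_M^2\le Ct$ and $\eta_M\le M\le e^t$. ∎

## Appendix C. Proofs of the Theoretical Results

### C.1 Proof of Theorem 1

We work on the event of Lemma 1.

*Proof of (i).* By Lemma 3 with $t=T$, $\hat f$ is within $n^{-6}$ of a polynomial of degree at most $C\hat m_j$ in coordinate $j$. Fix $j\in A$. For each fixed degree, the functions that are polynomial of at most that degree in coordinate $j$ form a closed subspace of $L_2(p)$. It does not contain the continuous function $f^*$. Since $\|\hat f-f^*\|\to0$,
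$$\hat m_j\to\infty\quad\text{in probability, for every }j\in A.\tag{12}$$
By (4), $\hat\xi_j>e^{-T/\hat m_j}$. This proves (i). ∎

*Proof of (ii).* Assume $s<d$, and put $N_A=\prod_{j\in A}(1+\hat m_j)$. It suffices to show that $N\le CN_A$. Then $\hat m_j\le C$ for $j\notin A$, and (4) gives $\hat\xi_j\le e^{-T/(2C)}$.

Suppose first that $s\ge1$. Lowering $\gamma$, we assume that it is a non-integer in $(s/2,s)$.

**Step 1: removing the excess dependence on $z$.** Let $\mathcal G$ be the space of functions $\sum_\alpha z^\alpha g_\alpha(u)$, where $\alpha\in\{0,\dots,\ell\}^{d-s}$ and the $g_\alpha$ are square integrable. It contains $f^*$. The $L_2(p)$ projection on $\mathcal G$ is
$$(\Pi h)(u,z)=\sum_\alpha z^\alpha\int h(u,z')\varphi_\alpha(u,z')\,dz',$$
where
$$\varphi_\alpha(u,z')=p(z'\mid u)\sum_{\alpha'}(G(u)^{-1})_{\alpha\alpha'}z'^{\alpha'},\qquad G(u)_{\alpha\alpha'}=\int z^{\alpha+\alpha'}p(z\mid u)\,dz .$$
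The matrix $G(u)$ is uniformly positive definite and has entries in $C^\gamma$. Hence $\varphi_\alpha(\cdot,z')$ is bounded in $C^\gamma$ uniformly in $z'$.

Let $\Pi^0$ be the same projection for the uniform density. Its functions $\varphi_\alpha$ do not depend on $u$. Put
$$h=\hat f-\Pi^0\hat f,\qquad\Delta=\sqrt n\,\|\hat f-\Pi\hat f\|,\qquad r=f^*-\Pi\hat f .$$
The two projections have the same range. Thus $\Pi\hat f=\Pi^0\hat f+\Pi h$ and $h=(I-\Pi^0)(\hat f-\Pi\hat f)$. In particular, $\sqrt n\|h\|\lesssim\Delta$.

Let $\bar M$ be the largest power of two with $\bar M^sN\le n^{1/2-3\delta}$. By Lemma 1(a), $\bar M\to\infty$. For powers of two $1\le M\le\bar M$, define $\Pi_M$ by replacing $\varphi_\alpha(\cdot,z')$ with $R_M\varphi_\alpha(\cdot,z')$, using Lemma 5 with $t=T$. Set
$$g_M=\Pi^0\hat f+\Pi_Mh,\qquad w_M=g_M-\Pi\hat f=(\Pi_M-\Pi)h .$$
Then $w_M\in\mathcal G$ and
$$\sqrt n\|w_M\|\lesssim M^{-\gamma}\Delta.\tag{13}$$

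**Step 2: a family of competitors.** Let $2M\le\bar M$ and $|a|\le n$. We apply (5) to
$$g=g_{2M}+a(g_{2M}-g_M).$$
Its supremum norm is $O(n^{3/2})$.

By restriction, the slices $\hat f(\cdot,z')$ have norm at most $e^T$ in $\mathcal H_{\hat\xi_A}$. So the slices of $h$ and the coefficient functions of $\Pi^0\hat f$ have norm $O(e^T)$.

For $j\in A$, put $\xi_j'=(\hat\xi_j^2+\eta_{2M}^2)^{1/2}$. By (12), $\hat\xi_j\ge e^{-T}$. Also $\xi_j'\le\hat m_j+2M\le e^T$. The product and inclusion inequalities and Lemma 5 now show that the coefficient functions of $g$ have norm at most $e^{C_1T}$ in $\mathcal H_{\xi_A'}$, where $C_1$ depends only on $d$.

For $j\notin A$, put $\xi_j'=\zeta:=e^{-(C_1+4)T}$. The function $ge^{-\zeta^2|z|^2/2}$ is within $n^{-6}$ of $g$. By (2), its norm in $\mathcal H_{\xi'}$ is at most $e^{T'}$ with $T'=CT$. So $g$ is $(\xi',T')$-representable. Since $m(\zeta,T)\le1$ and $m(\eta_{2M},T)=2M$,
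$$N(\xi',T')\le CN_M,\qquad\text{where }N_M=\prod_{j\in A}(\hat m_j+M)\le M^sN_A .$$
In particular $N(\xi',T')\le n^{1/2-2\delta}$, and (5) applies.

Write $w=g-\Pi\hat f=w_{2M}+a(w_{2M}-w_M)$. Since $\hat f-\Pi\hat f$ is orthogonal to $\mathcal G$,
$$\mathcal E(\hat f)=n\|r\|^2+\Delta^2,\qquad\mathcal E(g)=n\|r-w\|^2,\qquad n\|\hat f-g\|^2=\Delta^2+n\|w\|^2 .$$
Hence (5) becomes
$$\tfrac12\Delta^2+cTN+2n\langle r,w\rangle\le\tfrac32n\|w\|^2+CTN_M.\tag{14}$$

**Step 3: summing over frequencies.** Put $X_M=-n\langle r,w_M\rangle$, so that $n\langle r,w\rangle=aX_M-(1+a)X_{2M}$. Take $a=M^{\gamma+s/2}$, which lies in $[1,n]$. Drop the first two terms of (14), divide by $2a$, and use (13). This gives
$$X_M\le(1+M^{-\gamma-s/2})X_{2M}+O\big(M^{s/2-\gamma}(\Delta^2+TN_A)\big).\tag{15}$$
At the last frequency, we use $n\|r\|^2\lesssim b$ and $\bar M^sN\gtrsim n^{1/2-3\delta}$ to get
$$|X_{\bar M}|\lesssim\sqrt b\,\bar M^{-s/2}\Delta\lesssim n^{-\delta}\sqrt N\Delta\le n^{-\delta}(\Delta^2+N).$$
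Over powers of two, $\prod_M(1+M^{-\gamma-s/2})$ converges. Because $\gamma>s/2$, so does $\sum_MM^{s/2-\gamma}$. Iterating (15) for the positive parts yields
$$\max(X_M,0)\lesssim M^{s/2-\gamma}(\Delta^2+TN_A)+n^{-\delta}(\Delta^2+N).$$

Now take $a=-1$ in (14), so that $w=w_M$. We obtain
$$\tfrac12\Delta^2+cTN\le O\big(M^{s/2-\gamma}(\Delta^2+TN_A)\big)+O\big(n^{-\delta}(\Delta^2+N)\big)+CTN_M .$$
Fix $M$, independently of $n$, so large that the first term on the right is at most $(\Delta^2+TN_A)/4$. For large $n$, the second term is at most $\Delta^2/4+cTN/2$. By (12), $N_M\le2^sN_A$ with high probability. Hence $N\le CN_A$, with $C$ depending only on $d$ and $\ell$.

If $s=0$, then $\Pi\hat f$ is a polynomial of fixed degree with bounded coefficients. Step 2 applies to $g=\Pi\hat f$, and (14) with $w=0$ and $N_M=1$ gives $N\le C$. ∎

### C.2 Proof of Theorem 2

**Step 1: oscillating polynomials.** Let $P_M$ be the Legendre polynomial with $P_M(1)=1$, and let $\mathcal I$ denote integration from $-1$. We use the identity
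$$\mathcal IP_M=\frac{P_{M+1}-P_{M-1}}{2M+1}$$
and Stieltjes' bound $\|P_{M+1}-P_{M-1}\|_\infty=O(M^{-1/2})$ [22, §7.33].

Fix an integer $q>\beta+2$. For $M>4q$, define $\psi_M=M^{q+1/2}\mathcal I^qP_M$. For $a\le q$, the polynomial $\mathcal I^aP_M$ is a combination of $P_{M-a},\dots,P_{M+a}$ with coefficients $O(M^{-a})$, and the last coefficient has exactly this order. Applying $\mathcal I$ to the expansion of $\mathcal I^{a-1}P_M$ gives $\|\mathcal I^aP_M\|_\infty\lesssim M^{-a-1/2}$ for $1\le a\le q$. Therefore:

- $\psi_M$ has degree $M+q$ and is Lebesgue-orthogonal to all polynomials of degree below $M-q$;
- $\int_{-1}^1\psi_M^2\asymp1$;
- $\|\psi_M^{(a)}\|_\infty\lesssim M^a$ for $0\le a<q$.

Put $\Psi_M(u)=\prod_{j\le s}\psi_M(u_j)$. For distinct large powers of two $M$, these functions are orthogonal.

**Step 2: the construction.** Choose integers $J_1<J_2<\cdots$ with $J_1$ large and $J_{i+1}\ge\exp(4^{J_i})$. Define
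$$n_i=2^{\lceil2s+4\beta+1\rceil J_i},\qquad\kappa_i=\lceil J_i^{1.8}\rceil,\qquad\mathcal M_i=\{2^l:J_i\le l<2J_i\}.$$
For $M\in\mathcal M_i$, put $a_M=(M^sJ_i^{0.9}/n_i)^{1/2}$. The choice of $n_i$ ensures $a_M\le M^{-\beta}$. Set
$$f^*(u,z)=\sum_i\sum_{M\in\mathcal M_i}a_M\Psi_M(u),$$
$$p(u,z)=2^{-d}\Big\{1+\sum_i\psi_{\kappa_i}(z)\sum_{M\in\mathcal M_i}M^{-s/2}\Psi_M(u)\Big\}.$$
The perturbation in $p$ integrates to zero in $z$, and it is uniformly small when $J_1$ is large. So $p$ is a density with a uniform $u$-marginal.

Since $\kappa_i\le M$ for $M\in\mathcal M_i$, the differences of $p$ of order $a=\lfloor s/2\rfloor+1$ and step $h$ are
$$O\Big(\sum_MM^{-s/2}\min\{1,(M|h|)^a\}\Big)=O(|h|^{s/2}).$$
Thus $p\in C^{s/2}$, and in the same way $f^*\in C^\beta$. Also $\int f^*\Psi_M\ne0$ for arbitrarily large $M$, so $S=A=\{1,\dots,s\}$. Assumption 1 holds, and Lemma 1 applies.

Let $n=n_i$ with $i$ large, and drop the index from $J_i,\kappa_i,\mathcal M_i$. Note that $J\asymp L$. Let $F$ and $p_-$ be the parts of $f^*$ and $p$ that come from the blocks before $i$, with the constant included in $p_-$. They are bounded polynomials of coordinate degree at most $\log J$. The blocks after $i$ contribute $O(n^{-6})$ in supremum norm. Put $r=f^*-F$.

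**Step 3: a competitor that uses $z$.** Apply Lemma 5 to $\psi_\kappa$ with $\gamma=1/2$, $t=L$, and degree $M_0$ equal to a large fixed multiple of $\kappa$. Since $\|\psi_\kappa\|_{C^{1/2}}\lesssim\kappa^{1/2}$, the approximant $\chi(z)$ satisfies
$$\|\chi\|_\infty\lesssim1,\qquad\int\chi\psi_\kappa\gtrsim1,\qquad\|\chi\|_{\eta_{M_0}}\le e^{O(L)}.$$
By orthogonality of the $\Psi_M$,
$$\langle r,\chi\rangle=2^{-d}\sum_{M\in\mathcal M}a_MM^{-s/2}\int\Psi_M^2\,du\int\chi\psi_\kappa\,dz+O(n^{-6})\gtrsim\frac{J^{1.45}}{\sqrt n}.$$
Let $w$ be a sufficiently small fixed multiple of $J^{1.45}n^{-1/2}\chi$. Then, for a fixed $c_1>0$,
$$\tfrac52n\|w\|^2-2n\langle r,w\rangle\le-c_1J^{2.9}.\tag{16}$$

Put $\zeta=n^{-4}$ and $\xi'=(\zeta,\dots,\zeta,\eta_{M_0})$. The function $g=F+w$ is within $n^{-6}$ of $Fe^{-\zeta^2|x|^2/2}+we^{-\zeta^2|u|^2/2}$. By (2) and the inclusion and product inequalities, the latter has norm at most $e^{T'}$ in $\mathcal H_{\xi'}$, with $T'\asymp L\log J$. Hence
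$$T'N(\xi',T')\lesssim J\kappa(\log J)^{d+1}=o(J^{2.9}).$$

Let $v=\hat f^\flat-F$, where Lemma 3 is used with $t=T$. Its degree $D_j$ in coordinate $j$ satisfies $D_j\le C\hat m_j+\log J$. Replacing $\hat f$ by $\hat f^\flat$ changes (5) by $o(1)$. Expand (5) around $F$, and use (16) together with $\frac12\|v-w\|^2\le\frac34\|v\|^2+\frac32\|w\|^2$. This gives
$$cTN+\tfrac12c_1J^{2.9}\le2n\langle r,v\rangle-\tfrac14n\|v\|^2.\tag{17}$$

**Step 4: what the fitted model can gain.** Up to an error $O(n^{-6}\|v\|)$, the inner product $\langle r,v\rangle$ equals
$$\sum_{M\in\mathcal M}a_M\int\Psi_Mvp_-+2^{-d}\sum_{M,M'\in\mathcal M}a_MM'^{-s/2}\int\Psi_M\Psi_{M'}\psi_\kappa v .\tag{18}$$
Call $M\in\mathcal M$ *resolved* if $D_j\ge M/4$ for all $j\le s$. Since $M\ge2^J$, a resolved $M$ satisfies $M^s\lesssim N$. Summing a geometric series,
$$\sum_{M\text{ resolved}}a_M\lesssim(NJ^{0.9}/n)^{1/2}.$$

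By the degree orthogonality in Step 1, a term of the first sum in (18) vanishes unless $M$ is resolved. A term of the second sum with $M\ne M'$ vanishes unless $\max(M,M')$ is resolved, and then $M$ is resolved too. Every integral is $O(\|v\|)$, and $\sum_{M'}M'^{-s/2}\lesssim1$. Together, these terms contribute $O((NJ^{0.9}/n)^{1/2}\|v\|)$.

The terms with $M=M'$ contribute $O(J^{1.45}n^{-1/2}\|v\|)$. They vanish if $D_d<\kappa-q$, by integration in $z$. Maximizing the resulting bound on the right side of (17) over $\|v\|$, we obtain
$$TN+J^{2.9}\lesssim NJ^{0.9}+J^{2.9}\,\mathbf 1\{D_d\ge\kappa-q\}.$$

Since $T\gtrsim J$, the term $NJ^{0.9}$ is $o(TN)$. So the indicator equals one, and $TN\lesssim J^{2.9}$. The first fact gives $\hat m_d\gtrsim J^{1.8}$. The second then gives
$$T\prod_{j\le s}(1+\hat m_j)\lesssim J^{1.1}.$$
Thus $T\lesssim J^{1.1}$, and $\hat m_j\lesssim J^{0.1}$ for $j\le s$. By (4), for some fixed $c_2>0$,
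$$\hat\xi_d\asymp\hat m_d/\sqrt T\gtrsim J^{1.25},\qquad\hat\xi_j\le\exp(-c_2J^{0.9})\quad(j\le s).$$
Since $J\asymp\log n$, the theorem follows. ∎

### C.3 Proof of Lemma 1

Each probabilistic assertion below holds with high probability, and we work on the event of Lemma 2.

**Step 1: a reference fit.** Lagrange interpolation in $z$ gives $f^*=\sum_\alpha z^\alpha f_\alpha^*(u)$ with $f_\alpha^*\in C^\beta$. Use Lemma 5 with $t=L$ and $M=\lceil n^{1/(2\beta+s)}\rceil$, put $\zeta=n^{-4}$, and define
$$g_0=e^{-\zeta^2|z|^2/2}\sum_\alpha z^\alpha R_Mf_\alpha^*(u).$$
If $s=0$, the $f_\alpha^*$ are constants and $R_M$ is omitted. For $\xi_0=(\eta_M\mathbf 1,\zeta\mathbf 1)$ and a suitable $T_0=CL$,
$$\|g_0\|_{\xi_0}\le e^{T_0},\qquad T_0N(\xi_0,T_0)=o(b),\qquad n\|g_0-f^*\|_\infty^2=o(b).$$
Put $Q^*=\sum_i\varepsilon_i^2$. Then $\mathrm{RSS}(g_0)=Q^*+o_P(b)$. Evaluating (1) at $(1,e^{T_0},\xi_0)$ and using (9), we obtain
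$$Q(\hat\theta)\le Q^*+b/2.\tag{19}$$

**Step 2: an affinity bound.** Let $\mathbf f=(f^*(x_i))_{i\le n}$, and let $\lambda_i$ be the eigenvalues of $\Sigma_\theta$. Conditionally on the inputs, $\mathbb E\exp\{-(Q(\theta)-Q^*)/4\}$ is the Hellinger affinity of $N(0,\Sigma_\theta)$ and $N(\mathbf f,I)$. It equals $e^{-B(\theta)/4}$, where
$$B(\theta)=\mathbf f^T(\Sigma_\theta+I)^{-1}\mathbf f+2\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}} .$$
By Markov's inequality, $B(\theta)\le Q(\theta)-Q^*+CL$ holds simultaneously on any fixed set of $n^C$ parameter values.

We now move $\hat\theta$ to such a set. We have $\log\det\Sigma_\theta\ge\log\tau^2-2nL$ and $\log\det\Sigma_\theta\ge-2nL$. So (19) gives $\hat\tau^2\le e^{n^2}$ and $y^T\Sigma_{\hat\theta}^{-1}y\lesssim nL$. Since $p$ is bounded, any two sample points differ by at least $n^{-3}$ in every coordinate.

First clip each $\hat\xi_j$ to $[e^{-n^3},n^5]$, and raise $\hat\tau$ to $n^{-3}$ if it is smaller. These operations change $\Sigma_{\hat\theta}$ by $O(n^{-5})$ in operator norm. For the upper clipping, note that the off-diagonal kernel entries are at most $e^{-n^4/2}$ both before and after.

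Next round the logarithms of all parameters to multiples of $n^{-7}$. Only $n^C$ values can result. To bound the effect of rounding $\xi$, write
$$K_\xi=\mathbb E[v_\omega v_\omega^*],\qquad v_\omega=(e^{i\omega^Tx_a})_{a\le n},\qquad\omega\sim N(0,\operatorname{diag}(\xi_j^2)).$$
On the box $\{|\omega_j|\le n^2\xi_j\text{ for all }j\}$, rounding changes the density of $\omega$ by a factor $1+O(n^{-3})$. The complement has probability $O(e^{-n^4/3})$ under both laws.

Since $\Sigma_{\hat\theta}\succeq n^{-2}I$, the final matrix lies between $(1-n^{-2})\Sigma_{\hat\theta}$ and $(1+n^{-2})\Sigma_{\hat\theta}$. Hence $Q$ and $B$ change by $o(1)$, and (19) yields
$$B(\hat\theta)\le b.\tag{20}$$

**Step 3: the size of the scalings.** From now on, the $\lambda_i$ refer to $\hat\theta$. All terms of $B$ are nonnegative. By (20), all but $O(b)$ of the $\lambda_i$ lie in $[1/2,2]$. In particular, $\hat\sigma^2\le2$.

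Let $\mu$ be the largest eigenvalue of $K_{\hat\xi}$. Since $|\mathbf f|^2\gtrsim n$, the first term of $B$ gives
$$\hat\tau^2\mu\gtrsim n/b.\tag{21}$$
We claim that $\mu\gtrsim n/b$. If $\hat\tau^2\le4$, this follows from (21). Otherwise, use $\operatorname{tr}K_{\hat\xi}=n$. At least $n/(2\mu)$ eigenvalues of $K_{\hat\xi}$ are at least $1/2$, and each gives some $\lambda_i>2$. Thus $n/\mu\lesssim b$, as claimed.

On the other hand, $\mu$ is at most the largest row sum of $K_{\hat\xi}$. The superlevel sets of the functions $k_\xi(x,\cdot)$ are sublevel sets of quadratic polynomials, so they form a VC class. Empirical probabilities on a fixed VC class are uniformly within $O_P(n^{-1/2})$ of their means. Also $\int k_\xi(x,\cdot)p\lesssim1/V(\xi)$. With $V=V(\hat\xi)$, it follows that
$$\mu\lesssim n/V+\sqrt nL .$$
Since $\sqrt nL=o(n/b)$, we get $\mu\lesssim n/V$. Together with the claim and (21), this gives $V\lesssim b$ and $n\hat\tau^2/V\gtrsim n/b$. Consequently,
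$$n\hat\tau^2/V\ge e^{T/2}.\tag{22}$$
Indeed, if $\hat\tau\le1$, then $e^{T/2}\le\sqrt{2n}=o(n/b)$. If $\hat\tau>1$, then $n\hat\tau^2\ge e^T/2$ and $V\le e^{T/2}/2$.

**Step 4: the determinant.** We have $N(\hat\xi,L)\lesssim L^db$. So there is a largest $t\in[L,T]$ with $N(\hat\xi,t)\le n^{1/2-2\delta}$. Take the space $U$ of Lemma 4 for this $t$.

For $f\in U$, Lemmas 3 and 4 give $\|f-f^\flat\|_\infty\le n^{-5}\|f\|$. The polynomial $f^\flat$ lies in a member of $\mathcal W$. By (7),
$$\sum_if(x_i)^2\ge\frac n2\|f\|^2\gtrsim\frac nVe^{-T/4}\|f\|_{\hat\xi}^2 .$$
By the min–max principle and (22), at least $cN(\hat\xi,t)$ eigenvalues of $\hat\tau^2K_{\hat\xi}$ exceed $e^{T/5}$. Then (20) gives $TN(\hat\xi,t)\lesssim b$. The inequality that defines $t$ is therefore strict, and continuity forces $t=T$. We have shown that
$$TN\lesssim b,\qquad\log\det(I+\hat\sigma^{-2}\hat\tau^2K_{\hat\xi})\ge cTN.\tag{23}$$

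By Lemma 3, all but $CN$ eigenvalues of $\hat\tau^2K_{\hat\xi}$ are $o(1)$. All but $O(b)$ of the $\lambda_i$ are at least $1/2$. Hence $\hat\sigma^2\ge1/4$. Comparing $\hat f$ with zero in (1) now gives $\mathrm{RSS}(\hat f)\le|y|^2\lesssim n$ and $\|\hat f\|_{\hat\xi}^2\lesssim n\hat\tau^2$. In particular, $\|\hat f\|_{\hat\xi}\le e^T$.

**Step 5: conclusion.** Let $T'\ge L$, $N(\xi',T')\le n$ and $\|\tilde g\|_{\xi'}\le e^{T'}$. Compare $\hat\theta$ with $(\hat\sigma,e^{T'},\xi')$ in (1). By (9), (23) and $\hat\sigma^2\in[1/4,2]$,
$$\mathrm{RSS}(\hat f)+cTN\le\mathrm{RSS}(\tilde g)+CT'N(\xi',T').\tag{24}$$

First take $\tilde g=g_0$, and put $v=\hat f^\flat-g_0^\flat$. This polynomial lies in a member of $\mathcal W$ of dimension $O(b)$. Passing to the polynomial approximants changes (24) by $o(1)$. Expanding the squares and using (7),
$$n\|v\|_n^2\le O(b)+2\sum_i\{\varepsilon_i+(f^*-g_0^\flat)(x_i)\}v(x_i)\lesssim b+\sqrt{nb}\,\|v\|_n .$$
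Hence $n\|v\|_n^2\lesssim b$. By (7) again, $n\|v\|^2\lesssim b$, and so $\mathcal E(\hat f)\lesssim b$. By (6), $\|\hat f\|_\infty\lesssim N=o(\sqrt n)$. This completes (a).

Finally, let $g$ be as in (b), with representative $\tilde g$. The polynomials $\hat f^\flat$ and $\tilde g^\flat$ lie in a common member of $\mathcal W$ of dimension at most $C\{N+N(\xi',T')\}$. By (a), $\|\hat f^\flat-f^*\|\le n^{-1/4}$, so (8) applies to this pair.

These polynomials differ from $\hat f$ and $g$ by at most $2n^{-6}$ in supremum norm, and all the functions involved are $O(n^2)$. Exchanging them therefore changes each squared-error term by $o(1)$. Combining (8) with (24),
$$\mathcal E(\hat f)+cTN\le\mathcal E(g)+\frac n2\|\hat f-g\|^2+CT'N(\xi',T')+C\{N+N(\xi',T')+L\}.$$
Since $T\ge L\to\infty$, the term $CN$ is absorbed on the left. Since $T'\ge L$, the remaining extra terms are absorbed in $CT'N(\xi',T')$. This proves (5). ∎
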